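# Lower bounds on the rate of convergence to the limit of the resolvent method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robinson proved that ε-subgradient descent methods, including the resolvent (proximal point) method and some implementable variants, converge R-linearly to a minimizer of a convex function satisfying an inverse growth condition. When the minimizer is not unique, the limit depends on the method. Assuming that inverse growth holds globally, we determine how fast an arbitrary method can approach the limit of the resolvent method with constant stepsize $t$.

If exact resolvents with all stepsizes are available, then in the worst case over all dimensions no method has a better linear convergence factor than the resolvent method itself. If only function values, gradients, and resolvents with stepsizes bounded away from $t$ are available, then no linear rate can be guaranteed. We construct a random convex function on $\mathbb R^3$, with Lipschitz gradient and inverse growth, on which each such method almost surely has error at least $e^{-C\sqrt N}$ after $N$ evaluations, for all large $N$. For functions with Lipschitz gradient the order $\sqrt N$ is attained.

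**Key words.** resolvent method – proximal point method – inverse growth condition – oracle complexity – lower bound

## 1. Introduction

This paper concerns the cost of finding the particular minimizer that the resolvent method selects. Let $f$ be a closed proper convex function on $\mathbb R^d$ with nonempty minimizing set $X_*$. For $\sigma>0$ write $J_\sigma=(I+\sigma\partial f)^{-1}$, and let $J_0=I$. For a fixed $t>0$ the sequence

$$x_{n+1}=J_tx_n \tag{1}$$

converges to a point $x_*\in X_*$ [14], which we call the *resolvent limit* of $(f,x_0)$. All norms are Euclidean. We work with the following functions.

**Definition 1.** *The class $\mathcal F_\mu$ consists of the closed proper convex functions with $X_*\ne\emptyset$ such that*

$$\operatorname{dist}(x,X_*)\le\mu\|x^*\|\qquad\text{whenever }x^*\in\partial f(x).$$

This is the inverse growth condition of Luque [9] and Robinson [13], imposed on all subgradients and not only on small ones. Our lower bounds therefore also apply under their local condition.

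Robinson [13] showed that under inverse growth a whole class of ε-subgradient descent methods converges R-linearly. His theorem bounds the distance to the limit of the iterates, as well as the distance to $X_*$. For (1) it gives the factor

$$\theta=\bigl(\mu/(\mu+t)\bigr)^{1/2}.$$

The class also contains implementable approximations of (1), such as the serious steps of the bundle method. Each of these has its own limit, which need not be $x_*$. The dependence of the limit on the method is now studied under the name of implicit bias [7]. Two improvements of the theorem thus suggest themselves: to reach $x_*$ faster than (1) does, and to reach it at a linear rate without exact evaluations of $J_t$.

Both improvements are available when any minimizer will do. Restarted acceleration [6, 11] halves the distance to $X_*$ in $O(1+\sqrt{\mu/t})$ steps. Under quadratic growth, Díaz and Grimmer [3] proved a linear rate for the bundle method on smooth functions with null steps counted, and Lin and Zhang [8] treated piecewise smooth functions. Other developments of the error-bound analysis appear in [1, 5]. To our knowledge, the strongest published lower bounds applicable to $x_*$ for smooth functions or resolvent oracles come from strongly convex problems [4, 12]. There the minimizer is unique, and the bounds allow an accelerated linear rate.

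We show that for the resolvent limit neither improvement is possible. First, even if resolvents with arbitrary stepsizes may be used, the best worst-case convergence factor on $\mathcal F_\mu$ is exactly that of (1), and it is at least $\theta^2$. Second, and this is the main result, if stepsizes near $t$ are excluded then the best possible error after $N$ evaluations is $\exp(-\Theta(\sqrt N))$, for functions in $\mathcal F_\mu$ with Lipschitz gradient. This lower bound holds in $\mathbb R^3$, for randomized methods, and with $X_*$ known in advance.

The proofs use several familiar devices. Placing a perturbation where a method has not looked is standard in information-based complexity [12, 15]. Making a method guess a string of bits is the approach of Braun, Guzmán and Pokutta [2], and encoding operations on digits by smooth maps of a Cantor set occurs in Moore [10]. What we add is a single convex function of three variables that forces a method to guess about $k$ strings of length $k$ in order to obtain $k$ digits of $x_*$.

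Section 2 specifies the methods and gives the upper bounds. Section 3 proves the optimality of (1), and Sect. 4 proves the main result.

## 2. Methods for approximating the resolvent limit

A *query* is a pair $(w,\sigma)$ with $w\in\mathbb R^d$ and $\sigma\ge0$. Its *answer* is the point $x=J_\sigma w$, together with $f(x)$ and $\partial f(x)$. Thus $\sigma=0$ gives an ordinary evaluation of the function and its subgradients.

A *method* is given $x_0$ and the parameters of the problem. It chooses each query from the earlier answers, and after $N$ queries it reports a point $\hat x_N$. It may use random numbers independent of $f$, and its rules need only be measurable. Gradient methods, bundle methods, and accelerated resolvent methods are all of this form.

The point $J_\sigma w$ is characterized by a local condition on $f$. This gives a fact that we use repeatedly:

> **(L)** If two closed proper convex functions agree near the answer point of a query for one of them, then the query has the same answer for both.

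We next record Robinson's estimate in the form we need. Let $f\in\mathcal F_\mu$ and $\phi_n=f(x_n)-\min f$. For any $x$, the point $x^+=J_\mu x$ satisfies $(x-x^+)/\mu\in\partial f(x^+)$. Hence

$$f(x)-\min f\ge\|x-x^+\|^2/\mu,\qquad \operatorname{dist}(x,X_*)\le2\|x-x^+\|.$$

Also, $J_t$ is nonexpansive and fixes $X_*$, so $\|x_*-u\|\le\|x_n-u\|$ for each $u\in X_*$. Therefore

$$\|x_n-x_*\|\le2\operatorname{dist}(x_n,X_*)\le4(\mu\phi_n)^{1/2}. \tag{2}$$

With $g=(x_n-x_{n+1})/t\in\partial f(x_{n+1})$ we have, for $n\ge1$,

$$\phi_{n+1}\le\|g\|\operatorname{dist}(x_{n+1},X_*)\le\mu\|g\|^2\le(\mu/t)(\phi_n-\phi_{n+1}).$$

So $\phi_{n+1}\le\theta^2\phi_n$. Since $\phi_1\le\operatorname{dist}(x_0,X_*)^2/(2t)$, we obtain

$$\|x_n-x_*\|\le3(\mu/t)^{1/2}\,\theta^{n-1}\operatorname{dist}(x_0,X_*)\qquad(n\ge1). \tag{3}$$

When $J_t$ is unavailable one can approximate it by an inner iteration, with the following result.

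**Theorem 1.** *Fix $\sigma\ge0$ and let $f\in\mathcal F_\mu$. If $\sigma=0$, assume also that $f$ has an $L$-Lipschitz gradient. There is a method using only the stepsize $\sigma$ for which*

$$\|\hat x_N-x_*\|\le C'e^{-c\sqrt N}\operatorname{dist}(x_0,X_*),$$

*where the positive constants $c$ and $C'$ depend only on $t,\mu,\sigma$ and, if $\sigma=0$, on $L$.*

*Proof.* If $\sigma>0$, put $G=(I-J_\sigma)/\sigma$ and $\ell=1/\sigma$. If $\sigma=0$, put $G=\nabla f$ and $\ell=L$. In both cases $G$ is the $\ell$-Lipschitz gradient of a convex function, and $G(w)\in\partial f(J_\sigma w)$. The map

$$w\mapsto w-x+(t-\sigma)G(w)$$

is the gradient of a function whose curvature lies between the positive numbers $1$ and $1+(t-\sigma)\ell$. Its zero $w_x$ satisfies $J_\sigma w_x=J_tx$ and

$$\|w_x-x\|=|1-\sigma/t|\,\|x-J_tx\|\le|1-\sigma/t|\operatorname{dist}(x,X_*).$$

Take $k-1$ gradient steps from $w=x$ and then apply $J_\sigma$. These $k$ queries give $J_tx$ with error at most $\epsilon_k\operatorname{dist}(x,X_*)$, where $\epsilon_k=O(\vartheta^k)$ for some $\vartheta<1$.

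Now perform $k$ such approximate steps from $x_0$. Their deviations $e_n$ from the iterates (1) satisfy

$$e_{n+1}\le(1+\epsilon_k)e_n+\epsilon_k\operatorname{dist}(x_0,X_*),\qquad e_0=0.$$

By (3), these $k^2$ queries yield $x_*$ with error $O(k\vartheta^k+\theta^k)\operatorname{dist}(x_0,X_*)$. Repeat the computation for $k=1,2,4,\dots$ and report the latest completed result. After $N$ queries that result has $k\ge\sqrt N/3$. □

We thus have a linear rate when $J_t$ is available, and the rate of Theorem 1 otherwise. The next two sections give the corresponding lower bounds.

## 3. Optimality of the resolvent method

In this section all stepsizes are allowed. Consider all pairs $(f,x_0)$, in all dimensions, with $f\in\mathcal F_\mu$ and $\operatorname{dist}(x_0,X_*)\le1$. Let $R_N$ be the supremum of $\|x_N-x_*\|$ over these pairs. Let $E_N$ be the infimum, over all methods, of the supremum of the expected error $\mathbb E\|\hat x_N-x_*\|$.

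**Theorem 2.** *For each $N\ge1$,*

$$\frac{(t/\mu)^{1/2}}{72(N+1)^2}\,R_{N+1}\le E_N\le R_N. \tag{4}$$

*Consequently $E_N^{1/N}$ and $R_N^{1/N}$ converge to the same limit, which lies in $[\theta^2,\theta]$.*

*Proof.* The upper bound holds because (1) is a method. For the lower bound, take any pair $(f,x_0)$ as above, with $\min f=0$. Put $n=N+1$ and $\phi=f(x_n)$. We may assume $\phi>0$, since otherwise $x_n=x_*$. We add two variables, and hide a displacement of the second at one of the first $n$ steps.

Set

$$\nu=\frac1{nt},\quad s_0=(nt\phi)^{1/2},\quad s_k=\Bigl(1+\frac1n\Bigr)^{-k}s_0,\quad r=\frac{s_0}{6n},\quad b=\frac r{\sqrt{2n}}.$$

For $1\le k\le n$ we have $s_{k-1}-s_k=s_k/n>2r$. The intervals $I_k=[s_k-r,s_k+r]$, $1\le k\le n$, are therefore disjoint. On $Z=[-s_0,s_0]\times[0,\infty)$ define $g_0(s,z)=\nu s^2/2$ and

$$g_i(s,z)=g_0(s,z)+\max\Bigl\{0,\ \frac\nu2\bigl(r^2-(s-s_i)^2\bigr)-\frac{bz}t\Bigr\}\qquad(1\le i\le n),$$

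and let these functions be $+\infty$ off $Z$. Each $g_i$ is the maximum of $g_0$ and an affine function, and it equals $g_0$ when $s\notin I_i$. On $Z$ we have $0\le g_i\le\nu s_0^2=\phi$. Put

$$F_i(x,s,z)=\max\{f(x)+g_i(s,z),\ \phi\}\qquad(0\le i\le n).$$

The minimizing set of $F_i$ contains $X_*\times Z$. Near any point of the domain that is not a minimizer, lower semicontinuity gives $F_i=f+g_i$. The first component of any subgradient at such a point belongs to $\partial f(x)$. It follows that $F_i\in\mathcal F_\mu$. The starting point $(x_0,s_0,0)$ is within distance $1$ of the minimizing set.

For $F_0$ the last coordinate of the resolvent iterates is always $0$. For $F_i$ with $i\ge1$, we claim that the iterates are $(x_k,s_k,0)$ for $k<i$, followed by $(x_i,s_i,b)$. Indeed, $(\nu s_k,0)\in\partial g_i(s_k,0)$ for $1\le k<i$. Since $b^2/t=\nu r^2/2$, we also have $(\nu s_i,-b/t)\in\partial g_i(s_i,b)$. At these points $f+g_i\ge\phi$, so subgradients of $f+g_i$ are subgradients of $F_i$. The claim now follows from $s_k+t\nu s_k=s_{k-1}$.

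As $F_i$ is nonincreasing in $z\ge0$, later steps cannot decrease $z$. The resolvent limits for $F_0$ and $F_i$ are therefore at least $b$ apart.

Run any method on $F_0$. Its $N$ answer points miss at least one of the $n$ slabs $\{s\in I_i\}$, so some fixed slab $i$ is missed with probability at least $1/n$. In that event (L) shows that the method reports the same point for $F_0$ and $F_i$. For one of these two functions its expected error is at least

$$\frac b{2n}\ge\frac{(t\phi)^{1/2}}{18n^2}\ge\frac{(t/\mu)^{1/2}}{72n^2}\|x_n-x_*\|,$$

where we used (2). Taking the supremum over $(f,x_0)$ proves (4).

The scaling $f\mapsto c^{-2}f(c\,\cdot)$ preserves $\mathcal F_\mu$ and rescales the iterates. Hence $R_{N+N'}\le R_NR_{N'}$, and $R_N^{1/N}$ converges. The limit is at most $\theta$ by (3). It is at least $\theta^2$ by the example $f(x)=x^2/(2\mu)$, $x_0=1$. □

Applied to this last example, the construction gives the lower bound $\theta^2$ on the convergence factor already in $\mathbb R^3$. No method can therefore do more than double the exponent in Robinson's estimate.

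## 4. Loss of linear convergence

We now fix $0<\delta\le t$ and call a query *admissible* if $|\sigma-t|\ge\delta$. Evaluations of $f$ and its gradient are admissible, and so are resolvents with arbitrarily large stepsizes.

Given $L>1/\mu$, choose positive $\lambda$ and $\eta$ with

$$7\eta\le\lambda,\qquad\lambda+5\eta\le L,\qquad\lambda-4\eta\ge1/\mu.$$

Write points of $\mathbb R^3$ as $x=(y,z)$ with $y\in\mathbb R^2$, and let $S=\{0\}\times[-1,1]$. Our examples are small perturbations of a multiple of the squared distance to $S$.

**Lemma 1.** *Let $p,a:\mathbb R^2\to\mathbb R$ have $\eta$-Lipschitz gradients, with $0\le a\le\eta$, $a(0)=0$ and $\nabla p(0)=0$. Then*

$$f(y,z)=\tfrac\lambda2\operatorname{dist}\bigl((y,z),S\bigr)^2+p(y)+a(y)(1-\cos z) \tag{5}$$

*belongs to $\mathcal F_\mu$, has minimizing set $S$, and has a gradient with Lipschitz constant $\lambda+5\eta\le\min\{L,2\lambda\}$.*

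*Proof.* From $0\le a(y-\nabla a(y)/\eta)\le a(y)-\|\nabla a(y)\|^2/(2\eta)$ we get $\|\nabla a\|^2\le2\eta a$. The gradient of $f$ is Lipschitz, so it suffices to bound its Hessian $H$ almost everywhere. The blocks satisfy

$$(\lambda-3\eta)I\preceq H_{yy}\preceq(\lambda+3\eta)I,\qquad a/2\le H_{zz}\le\lambda+\eta,$$

$$\|H_{yz}\|^2\le2\eta a\le(\lambda-3\eta)a/2.$$

Thus $0\preceq H\preceq(\lambda+5\eta)I$.

Since $a(y)\le\min\{\eta,\eta\|y\|^2/2\}\le\eta\|y\|$, the last two terms of (5) together have gradient of norm at most $4\eta\|y\|$. So $\nabla f$ vanishes on $S$, and $\|\nabla f(x)\|\ge(\lambda-4\eta)\operatorname{dist}(x,S)$ everywhere. □

We shall choose $p$ so that $y_n$ passes through a sequence of discs, each containing a binary tree of smaller discs. During a *stage* of $M$ steps, the two children of each disc are either exchanged by a half turn or left in place, according to a random bit. The function $a$ makes $z_n$ record which discs were visited. All branches are built by the same rule, so no local feature singles out the one that the iterates follow.

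We first fix the constants. Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product. Let $\chi:\mathbb C\to[0,1]$ be smooth, equal to $1$ for $|u|\le1/2$, and compactly supported in $|u|<1$. For an integer $M\ge2$ put

$$q=\frac1{1+t\lambda},\qquad\rho=\frac{1-q}4,\qquad\zeta=e^{\pi\sqrt{-1}/M},\qquad\gamma=\frac{\zeta^{-1}-1}{4qt},$$

$$\Phi(u)=\langle\gamma,u-\tfrac14\rangle\chi(4u-1)-\langle\gamma,u+\tfrac14\rangle\chi(4u+1).$$

The function $\Phi$ vanishes near $0$ and for $|u|\ge1/2$. Its gradient is $\pm\gamma$ on the disc $|u\mp\frac14|\le\frac18$. Fix $M$ so large that $\|\nabla^2\Phi\|\le\eta$.

Next define

$$\Delta=\inf\frac{\bigl|(1-\sigma/t)(\zeta^h-1)+(\sigma/(qt))(\zeta^{h-1}-1)\bigr|}{1+\sigma\lambda}, \tag{6}$$

where the infimum is over integers $1\le h\le M$ and admissible $\sigma$. For $h=1$ the numerator is $|1-\sigma/t|\,|\zeta-1|$. For $h\ge2$ the numbers $\zeta^h-1$ and $\zeta^{h-1}-1$ are linearly independent over $\mathbb R$, because $1,\zeta^{h-1},\zeta^h$ are distinct points of a circle. In each case the quotient is continuous and positive for admissible $\sigma$, and has a positive limit as $\sigma\to\infty$. Hence $\Delta>0$.

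Fix $0<\beta<\min\{1/8,\Delta/16\}$ and put $r_{n,k}=\rho q^n\beta^k$. Finally choose $\alpha>0$ with

$$\alpha\sup\|\nabla^2\chi\|\le\eta,\qquad\alpha\sum_{n\ge1,\,k\ge0}r_{n,k}^2\le\min\{\eta,1/(2t)\}. \tag{7}$$

A *node* is a pair $(j,v)$, where $j\ge0$ is the stage and $v$ is a finite word in the letters $\pm1$. We write $|v|$ for the length of $v$ and $v[k]$ for its prefix of length $k$. Attach to each node a fair bit $\xi(j,v)\in\{0,1\}$ and a number $\omega(j,v)$ uniform on $[0,1]$, all independent. For $0\le h\le M$ and $n=jM+h$, define

$$c_{j,h}(v)=q^n+\frac14\sum_{l=1}^{|v|}r_{n,l-1}\,v_l\,\zeta^{h\xi(j,v[l-1])}. \tag{8}$$

This formula also makes sense for infinite words.

For finite $v$ and $1\le h\le M$, let $D_{j,h}(v)$ be the closed disc with center $c_{j,h}(v)$ and radius $r_{n,|v|}$. We call these $M$ discs the discs of the node $(j,v)$. The root discs $D_{j,h}(\emptyset)$ avoid $0$, and they remain pairwise disjoint when their radii are doubled. The two children of a disc are disjoint, avoid its center, and lie in the concentric disc of half its radius.

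Writing $c$ and $r$ for the center and radius of $D_{j,h}(v)$, set

$$p(y)=\sum_{j,h,v}\xi(j,v)\,r^2\,\Phi\Bigl(\zeta^{-h}\frac{y-c}r\Bigr),\qquad a(y)=\alpha\sum_{j,h,v}\omega(j,v)\,r^2\,\chi\Bigl(\frac{y-c}r\Bigr). \tag{9}$$

Terms with the same $n$ and $|v|$ have disjoint supports, and $\sum r_{n,k}<\infty$. Hence both series converge uniformly, together with their gradients. Each term is supported in its own disc and is affine on each child of that disc. At any point, therefore, at most one term of each series has a nonzero Hessian. The partial sums and their limits thus have $\eta$-Lipschitz gradients. Every term vanishes near $0$, and $0\le a\le\eta$ by (7). So Lemma 1 applies to every realization of (9), and we let $f$ be the function (5).

Let $u^0=(1,1,\dots)$ and take the starting point $x_0=(c_{0,0}(u^0),1)$, which is not random. Define infinite words $u^j$ recursively by

$$u^{j+1}_l=(-1)^{\xi(j,u^j[l-1])}u^j_l.$$

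The word $u^j$ depends only on the bits of stages before $j$.

**Lemma 2.** *If $\omega(j,u^j[k])$ is changed by an amount $s$ and all other variables are held fixed, then the resolvent limit moves by at least $\frac14t\alpha\,r_{jM+1,k}^2\,|s|$.*

*Proof.* Let $1\le h\le M$ and let $v$ be a finite word. At $c_{j,h}(v)$ every term of $a$ has zero gradient. Only proper prefixes of $v$ contribute to $\nabla p$ there, and the contribution of $v[l-1]$ is

$$\xi(j,v[l-1])\,r_{n,l-1}\,v_l\,\zeta^h\gamma .$$

We have $1+t\lambda=1/q$ and $t\zeta^h\gamma=(\zeta^{h-1}-\zeta^h)/(4q)$. So (8) gives, for every $z$,

$$c_{j,h}(v)+t\nabla_yf\bigl(c_{j,h}(v),z\bigr)=c_{j,h-1}(v). \tag{10}$$

By continuity (10) holds for infinite words too. Moreover $c_{j,M}(u^j)=c_{j+1,0}(u^{j+1})$, because $\zeta^M=-1$.

For $n=jM+h$ with $1\le h\le M$, put $y_n=c_{j,h}(u^j)$ and

$$A_n=t\,a(y_n)=t\alpha\sum_{k\ge0}\omega(j,u^j[k])\,r_{n,k}^2 .$$

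By (7), $\sum A_n\le1/2$. Thus the recursion

$$z_n+A_n\sin z_n=z_{n-1},\qquad z_0=1,$$

defines a nonincreasing sequence in $[1/2,1]$. Together with (10), this shows that the points $(y_n,z_n)$ are the iterates (1).

By symmetry we may suppose $s>0$. The change leaves each $y_n$ fixed and replaces $A_n$ by some $A_n'\ge A_n$. Let $z_n'$ be the new last coordinates and put $e_n=z_n-z_n'$. By the mean value theorem there are $\kappa_n\in[0,1]$ with

$$(1+\kappa_nA_n)e_n=e_{n-1}+(A_n'-A_n)\sin z_n'.$$

Since $\prod(1+A_n)\le\exp(1/2)$, we conclude that

$$\lim e_n\ge\exp(-1/2)\sin(1/2)\sum_n(A_n'-A_n)\ge\tfrac14\sum_n(A_n'-A_n).$$

The term $n=jM+1$ gives the assertion. □

Say that a query *hits* a node if the $y$-component of its answer point lies in one of the discs of that node. Changing the variables attached to a node and its descendants does not move the discs of that node, and it changes $f$ only where $y$ lies in those discs. By (L), such a change does not affect the answer to a query that misses the node.

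The next lemma says that to hit a given child, a method must in effect guess the bit of its parent. It is the only place where admissibility is used.

**Lemma 3.** *Suppose two realizations have the same bits $\xi(j,\cdot)$ on the proper prefixes of $v$, but different bits $\xi(j,v)$. Let $v'$ be a child of $v$. Then no admissible query hits $(j,v')$ in both realizations.*

*Proof.* Suppose the answer point $(y,z)$ of a query $(w,\sigma)$ has $y$ in a disc $D_{j,h}(\bar v)$ of radius $r$. The $y$-component of $w$ is $w_y=y+\sigma\nabla_yf(y,z)$. From (10) and the Lipschitz constant $2\lambda$ we obtain

$$\bigl|w_y-(1-\sigma/t)\,c_{j,h}(\bar v)-(\sigma/t)\,c_{j,h-1}(\bar v)\bigr|\le2(1+\sigma\lambda)r. \tag{11}$$

For $\bar v=\emptyset$ this reads $|w_y/(1+\sigma\lambda)-q^n|\le2\rho q^n$. Since the doubled root discs are disjoint, a query hitting $(j,v')$ in both realizations must do so with the same $h$.

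Apply (11) with $\bar v=v'$ to each realization and subtract. With $k=|v|$, formulas (8) and (6) yield

$$\tfrac14r_{n,k}\,\Delta\,(1+\sigma\lambda)\le4(1+\sigma\lambda)\,\beta\,r_{n,k}.$$

This contradicts $\beta<\Delta/16$. □

We can now prove the main theorem.

**Theorem 3.** *Let $t,\mu>0$, $L>1/\mu$ and $0<\delta\le t$. There are a point $x_0\in\mathbb R^3$, a constant $C$, and a random function $f$ on $\mathbb R^3$ with the following properties.*

*(a) Every realization belongs to $\mathcal F_\mu$, has an $L$-Lipschitz gradient, and has minimizing set $S$.*

*(b) For each method whose queries satisfy $|\sigma-t|\ge\delta$, with probability one*

$$\|\hat x_N-x_*\|\ge e^{-C\sqrt N}\qquad\text{for all sufficiently large }N.$$

*Proof.* We use the function and starting point constructed above, for which (a) has been proved. Fix $N$ and $\epsilon>0$, and put $Q=\lceil\sqrt N\rceil$ and $K=6Q$. For $0\le j<Q$ consider two events concerning the first $N$ queries:

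- $\mathcal A_j$: at most $Q$ queries hit $(j,\emptyset)$, and some query hits $(j,u^j[K])$.
- $\mathcal B_j$: no query hits $(j,u^j[K])$, and $\|\hat x_N-x_*\|\le\epsilon$.

A query hits the root of at most one stage, so one of these $Q$ roots is hit at most $Q$ times. Hence if $\|\hat x_N-x_*\|\le\epsilon$, then some $\mathcal A_j$ or $\mathcal B_j$ occurs.

We first bound the probability of $\mathcal A_j$. Condition on the random numbers of the method, on all the $\omega$, and on the bits of the other stages. This fixes $u=u^j$. Condition further on all bits of stage $j$ except

$$b_k=\xi(j,u[k]),\qquad0\le k<K.$$

The string $b$ is then uniform on $\{0,1\}^K$.

For a string $b$ producing $\mathcal A_j$, let $\tau_k$ be the index of the first query that hits $(j,u[k])$, so that $\tau_0\le\dots\le\tau_K\le N$. Encode $b$ by replacing $b_k$ with a star whenever $\tau_k=\tau_{k+1}$. Each $\tau_k$ is a hit of the root, so at most $Q$ positions of the code are not stars.

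This encoding is injective. Suppose two such strings first differ at position $k$. The corresponding functions agree whenever $y$ is outside the discs of $(j,u[k])$, and these discs are the same for both. By (L), the two runs have the same $\tau_k$ and make the same query at that time. Lemma 3 shows that they cannot both have $\tau_{k+1}=\tau_k$. Thus at most one code has a star at position $k$, and the codes differ there.

The number of strings producing $\mathcal A_j$ is therefore at most

$$\sum_{i\le Q}\binom Ki2^i\le8^Q\sum_{i=0}^K\binom Ki4^{-i}=8^Q(5/4)^K.$$

Consequently

$$\mathbb P(\mathcal A_j)\le\bigl(8(5/8)^6\bigr)^Q\le2^{-Q}. \tag{12}$$

For $\mathcal B_j$, condition on the random numbers of the method, on all bits, and on all the $\omega$ except $\omega(j,u^j[K])$. If the first $N$ queries miss this node for one value of the remaining variable, then by (L) they miss it for every value, and $\hat x_N$ does not depend on that value. By Lemma 2, the values for which $\|\hat x_N-x_*\|\le\epsilon$ form a set of diameter at most $8\epsilon/(t\alpha r_{jM+1,K}^2)$. Since $r_{jM+1,K}\ge\rho(q^M\beta^6)^Q$, this gives

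$$\mathbb P(\mathcal B_j)\le\frac{8\epsilon}{t\alpha\rho^2}(q^M\beta^6)^{-2Q}. \tag{13}$$

Take $C=1-2\log(q^M\beta^6)$ and $\epsilon=e^{-C\sqrt N}$. Summing (12) and (13) over $j$, and using $Q\le\sqrt N+1$, we find

$$\mathbb P\bigl(\|\hat x_N-x_*\|\le e^{-C\sqrt N}\bigr)=O\bigl(\sqrt N\,2^{-\sqrt N}\bigr).$$

These probabilities are summable over $N$, and the Borel–Cantelli lemma gives (b). □

The distribution of $f$ does not depend on the method. For any countable collection of deterministic methods with admissible queries, a single function therefore satisfies the bound in (b) for all of them. On that function the gradient method with stepsize $1/L$ converges R-linearly, by Robinson's theorem, and so does (1). But a method in the collection that converges R-linearly in the number of queries must have a limit different from that of (1).

Theorems 1 and 3 together show that $\sqrt N$ is the exact order of the exponent. We have not matched the constants $c$ and $C$, and Theorem 3 makes no assertion about dimension two or about functions with continuous second derivatives.
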